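# Sharing the Delay Cost: Incentives for Coded Machine Learning in Large Markets with Unknown, Correlated Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coded machine learning platform pays workers for computation and also bears a cost while it waits. The mechanism of Ding, Fang, Duan and Huang balances these two costs when runtimes are independent and their distributions are known. We show that the platform can do without this knowledge. It lets workers choose their own loads, and divides its realized delay cost equally among the results that arrive first. Runtimes may be arbitrarily correlated, and workers may delay strategically. We require only that workers have small regret. Suppose that individual loads and costs are small and that the platform has a fallback with a finite time-out. Then its total cost is at most $4+o(1)$ times that of the best fixed small-load plan chosen with complete information. The factor is $2+o(1)$ if workers stream their results. When costs may fluctuate between rounds, both constants are optimal among one-round mechanisms, even those that know all distributions. No such mechanism beats 2. Without streaming, no efficient one beats 4 unless the polynomial hierarchy collapses. We also show that, with small loads and a time-out, the approximability threshold of load assignment under correlated runtimes is exactly 2, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

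## I. Introduction

### A. Background and Motivations

Coding protects a distributed computation against slow machines [3]. To multiply a matrix with $r$ rows by a vector, a platform hands out coded rows and decodes from any $r$ returned inner products. When the machines belong to other people, the platform must also decide whom to hire and what to pay.

Ding et al. [1] formulated this problem with a platform that minimizes a weighted sum of runtime and payments. They found that, in the large-market limit, one number per worker determines who should be hired: the ratio of his cost to his performance. To use this ratio, the platform must know each worker's runtime distribution and the number of workers of each type. The runtimes must also be independent and shifted exponential, and workers must return results as soon as they have them.

These requirements are hard to meet in an open market. First, machines that share a rack, a network or a working day slow down together. A worker is then valuable if he is fast when the others are slow, which his own distribution does not reveal.

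**Question 1.** *How well can an informed platform assign loads when stragglers are correlated?*

Second, no one may know the joint distribution, so there may be no one to ask. A worker can find out from experience what pays. He can also hold back a finished result, and he then looks like any other straggler.

**Question 2.** *Can a platform that knows nothing about its workers compete with one that knows their costs and the joint distribution of their runtimes?*

We answer this with a simple rule. Suppose that waiting costs the platform one dollar per second, and that a round with $10{,}000$ rows takes 20 seconds. The platform then pays out 20 dollars, or 0.2 cents for each result that arrived in time. A slow round pays well, so it rewards the workers who deliver when results are scarce. Since this rule ignores everything the platform might learn or elicit, one expects that it can be improved.

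**Question 3.** *Can any mechanism give a better worst-case guarantee?*

### B. Contributions

Our guarantees compare with fixed plans in which each worker's load is small, and they assume a fallback that ends every round by a time-out. Theorem 2 makes both conditions quantitative for finitely many workers.

- *A mechanism that needs no information about workers.* With a cap on loads and a slightly randomized recovery threshold, the rule above costs at most $4+o(1)$ times the benchmark. If workers return results one at a time, the factor is $2+o(1)$. This holds for every joint runtime distribution, in every equilibrium, and under no-regret learning (Theorem 2).

- *Matching lower bounds.* We consider all mechanisms that fix participants and loads at the start of a round. Against no-regret workers whose costs fluctuate, none guarantees a factor below 2. In the delivery model of [1], no efficient one guarantees a factor below 4 unless the polynomial hierarchy collapses (Theorem 3). Knowing all the distributions therefore does not improve the worst-case guarantee.

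- *The approximability of load assignment.* With correlated runtimes, it is NP-hard to approximate the least expected runtime within any factor below 2. This is so even if all workers have the same marginal distribution and the best loads are small (Theorem 1). Simulating our mechanism gives a matching $(2+\varepsilon)$-approximation algorithm (Corollary 1).

### C. Related Work

Coded matrix multiplication was introduced in [3], and rateless codes let workers return partial work [5]. Asymptotically optimal loads for heterogeneous workers are derived in [4], [6] for independent runtimes from known parametric families. Incentives for coded computing are studied in [1], in its journal version [2], which also considers unknown performance types, and through all-pay auctions in [7]. Stein et al. [8] elicit duration distributions for redundant procurement, with welfare as the objective.

Proportional sharing of a *given* budget is well studied. Singer [9] and Anari et al. [10] use it and its refinements in truthful auctions. Closest to our upper bound, Anagnostides et al. [11] bound the price of anarchy of budget-sharing rules at coarse correlated equilibria. There, agents opt in or out and the buyer's value is submodular. Fixed rewards for outsourced computation are analyzed in [12], [13]. In our problem no budget is given, and payments are part of the objective. Workers also choose loads and delivery times, and their results are complements. We know of no earlier constant-factor guarantee for coded computing under arbitrary correlation, with or without incentives.

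We borrow several techniques.

- Balancing money spent against waiting cost is the rent-or-buy principle [14].
- Summing unilateral deviations is the smoothness method [15]. Randomizing a quantity to remove individual price effects follows [16], [17].
- Our stretching of the benchmark resembles slow-motion rounding in scheduling [18].
- The hardness reduction follows the pattern of Feige's reduction for set cover [19].
- The lower bounds use Myerson's payment identity [20] and Roughgarden's idea of treating a bad equilibrium as a certificate [21]. The gap between no-regret and fully rational behavior is exploited, in the designer's favor, in [22].

Section II gives the model. Sections III and IV treat complete and incomplete information. Section V returns to the setting of [1], and Section VI concludes. Proofs are in the appendices.

## II. System Model and Preliminaries

We describe one round of computation with a platform and $N$ workers.

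### A. Platform Modeling: Task Coding and Time-Out

The platform can decode once it has any $r$ coded inner products, which we call *results*. As in [1], returned results are correct. If a round lasts for time $T$, the platform's cost is

$$\gamma T+\text{total payment},$$

where $\gamma>0$ corresponds to $\gamma_1/\gamma_2$ in [1].

The platform also has a fallback, such as a slow machine of its own, that supplies the answer at a time-out $H$. Thus $T\le H$. Our guarantee depends on $H$ only through a logarithm in its error term.

### B. Worker Modeling: Costs and Performances

Worker $i$ needs time $X_i\in(0,\infty]$ per row and has cost $c_i\ge0$ per unit of time. The *state* $(c_i,X_i)_{i\le N}$ has an arbitrary joint distribution with bounded costs. The model of [1] is the case of constant $c_i$ and independent shifted-exponential $X_i$.

As in [1], a participant is occupied until the round closes, so he incurs cost $c_iT$. His *load* $\ell$ is a number of rows. We consider two delivery modes.

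1. *Batch delivery*, as in [1], [3], [4]: all $\ell$ results become ready at time $\ell X_i$.
2. *Streaming delivery*, as in [5]: the $j$-th result becomes ready at time $jX_i$, for $j\le\ell$.

A worker may hold back ready results for as long as he likes. During a round, he learns nothing about the others until the round closes.

### C. Information Scenarios

*1) Complete information (benchmark).* A *plan* consists of a set $\mathcal S$ of workers and loads $(\ell_i)_{i\in\mathcal S}$. Its decoding time $T^*$ is the first time at which $r$ results are ready. Let $C$ be the essential supremum of $\sum_{i\in\mathcal S}c_i$. The plan's *cost* and *granularity* are

$$W=(\gamma+C)\,\mathbb E[T^*],\qquad \delta=\Big(1+\frac C\gamma\Big)\max_{i\in\mathcal S}\frac{\ell_i}{r}.\tag{1}$$

With constant costs, $W$ is the complete-information objective of [1], in which every worker is paid exactly his cost. If the loads are of order $r/|\mathcal S|$, then $\delta=O(1/|\mathcal S|+\max_ic_i/\gamma)$. So $\delta$ is small when the team is large and each member is cheap compared with the platform's time.

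*2) Incomplete information.* The platform knows only $r$, $\gamma$ and $H$.

### D. Two-Stage Game Formulation

In Stage I, the platform announces a *mechanism*. This gives each worker a finite menu of actions. An action may include a message and a policy for holding back results. One action is to stay out, which brings no cost and no payment.

In Stage II, the workers act. From their actions the mechanism determines the participants and their loads, possibly at random. It closes the round at a time $T\le H$, and may close before $H$ only if it has $r$ results. It then makes bounded payments. It never observes the realized costs. Worker $i$'s payoff $u_i$ is his payment minus his cost.

**Definition 1 (Play and regret).** A *play* is a joint distribution of the state and the workers' actions, independent of the mechanism's random choices. The *regret* $\rho_i\ge0$ of worker $i$ is the most he could gain in expectation by always taking one fixed action from his menu, with the others' actions unchanged. It is zero if no such action gains.

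Nash and correlated equilibria have zero regret. So do Bayes–Nash equilibria, whatever the workers know about the state. Regret is also small under learning. Suppose that the round is repeated and each worker runs a bandit algorithm such as Exp3 [23] on his own payoffs. Then a uniformly random round is a play, and its regrets tend to zero as the number of rounds grows. Such workers need not know any distribution, even their own.

## III. Load Assignment under Complete Information

With independent runtimes, asymptotically optimal loads can be computed one worker at a time [4]. Correlation changes this.

**Theorem 1.** *Fix $\varepsilon\in(0,1/10)$ and $\zeta>0$, and consider batch delivery. Given $r$ and an explicitly listed joint distribution of $(X_i)$, it is NP-hard to distinguish the following cases.*

*(a) Some plan that uses all $N$ workers has $\max_i\ell_i\le\zeta r$ and $\frac12\le\mathbb E[T^*]\le\frac{1+\varepsilon}2$.*

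*(b) For every $\beta\in[0,1]$, every plan that uses $\beta N$ workers satisfies*

$$\mathbb E[\min\{8,T^*\}]\ge(1-2\varepsilon)\min\{4,1/\beta\}.\tag{2}$$

*This holds even if $1/\zeta\le N\le\zeta r$, $r=O(N)$, and all the $X_i$ have the same marginal distribution.*

Appendix I contains the proof. In case (b), every plan takes expected time at least $1-2\varepsilon$, so the gap between the cases approaches 2.

Every metric computed from a worker's own distribution rates the workers in these instances equally. The difficulty lies in choosing loads so that workers who are fast in the same rounds finish together.

## IV. Incentive Mechanism Design under Incomplete Information

We define the mechanism and analyze the two stages in reverse order. We then show that its guarantee cannot be improved.

### A. The Delay-Sharing Mechanism

If the prize grows with time, workers who have supplied all but the last result would like the round to go on. We therefore hide the exact point at which it ends.

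**Definition 2 (Delay sharing).** Fix an accuracy parameter $\sigma\in(0,1)$.

1. Each worker chooses an integer load between $0$ and $\sigma^2r$. Load $0$ means staying out.
2. The platform secretly draws $Z=1+Y$, where $Y$ is exponential with mean $\sigma$.
3. The round closes when at least $Zr$ results have arrived, or at time $H$ if that is earlier. Call the closing time $T$.
4. Each of the first $Zr$ results that arrived by time $T$ earns $\gamma T/(Zr)$. Ties and fractions at the cutoff are prorated.

The total payment is at most $\gamma T$ in every realization. A worker's menu consists of the loads in step 1, each with immediate delivery. Regret is measured only against this menu, but the play itself may involve arbitrary delays. A straggler may go unpaid. Since he could stay out, however, his expected payoff is at least $-\rho_i$.

### B. Workers' Decisions in Stage II

We do not need to compute an equilibrium. It is enough to know what the members of a good plan could earn by taking stretched versions of their planned loads. For $s>0$, define

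$$g_s(R)=\begin{cases}s\,\mathbf 1\{R>s\}&\text{for batch delivery},\\ \min\{R,s\}&\text{for streaming delivery}.\end{cases}$$

**Lemma 1.** *Fix a play of delay sharing, with closing time $T$, and a plan with $W<\infty$. Let $s\max_i\ell_i\le\sigma^2r$. For $i\in\mathcal S$, let $u_i'$ be worker $i$'s payoff when he alone switches to load $\lfloor s\ell_i\rfloor$ with immediate delivery. Then*

$$\sum_{i\in\mathcal S}\mathbb E[u_i']\ \ge\ \gamma e^{-2\sigma}\,\mathbb E\Big[\frac TZ\Big(g_s\Big(\frac T{T^*}\Big)-\frac Nr\Big)\Big]-e^{\sigma}C\,\mathbb E[T].\tag{3}$$

Appendix II contains the proof. Here $T$ and $T^*$ are evaluated in the same state, which is why correlation causes no trouble.

### C. Platform's Cost in Stage I

If rounds were much slower than the plan, the earnings in (3) would exceed all that the platform pays. Some worker would then have regret. This gives our main guarantee.

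**Theorem 2.** *Fix any state distribution, any play of delay sharing, and any plan with finite cost $W$ and granularity $\delta$. Let $\rho=\sum_{i\in\mathcal S}\rho_i$ and $L=1+\max\{0,\ln(\gamma H/W)\}$, and suppose that*

$$\eta:=5\sigma L+\frac{2\delta}{\sigma^2}+\frac\rho W+\frac Nr<1.$$

*Then the platform's expected cost is at most*

$$2\gamma\,\mathbb E[T]\ \le\ \begin{cases}\dfrac{4W}{1-\eta}&\text{for batch delivery},\\[2ex] \dfrac{2W}{1-\eta}&\text{for streaming delivery}.\end{cases}$$

Appendix III contains the proof. A single choice of $\sigma$ gives this bound for all markets and all plans at once. If $\sigma=(\delta/L)^{1/3}$, the first two terms of $\eta$ add up to $7\delta^{1/3}L^{2/3}$. The term $N/r$ comes only from rounding loads to integers.

**Remark 1.** Only the members of the benchmark plan need small regret. The other workers may choose their loads and delays in any way, including jointly and with the aim of harming the platform.

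A planner can also simulate the mechanism, together with learning workers. With Theorem 1, this answers Question 1.

**Corollary 1.** *Consider batch delivery. For all $\varepsilon>0$ and $K\ge1$, there are $\zeta>0$ and a randomized algorithm with the following property. It uses only samples of $(X_i)$ and runs in time polynomial in $N$ and $r$. If $N\le\zeta r$, it outputs a plan whose decoding time $\widehat T$ satisfies*

$$\mathbb E[\min\{H,\widehat T\}]\le(2+\varepsilon)\,\mathbb E[T^*]$$

*for every plan with $\max_i\ell_i\le\zeta r$ and $H\le K\,\mathbb E[T^*]$. For $K\ge16$, no factor below 2 is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Appendix IV contains the proof.

### D. Optimality of Delay Sharing

We now compare delay sharing with all the mechanisms of Section II-D. These may be tailored to the true state distribution.

**Definition 3 (Guarantee).** A mechanism *guarantees ratio $\alpha$* if there is $\zeta>0$ such that its expected cost is at most $\alpha W$ for every market, plan and play with

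$$\delta\le\zeta,\qquad N\le\zeta r,\qquad \gamma H\le8W,\qquad \sum_{i\le N}\rho_i\le\zeta W.$$

It is *efficient* if its payments are polynomially bounded and a randomized polynomial-time algorithm can list its menus and simulate a round. The algorithm's input is $r$ in unary, $\gamma$, $H$, and a sampler for the state.

By Theorem 2, delay sharing with a small enough $\sigma$ guarantees any given ratio above 4 for batch delivery, and any given ratio above 2 for streaming. It is efficient.

For the converse we let costs fluctuate, as they do when a worker sometimes needs his own machine. Given $\varepsilon$, let $I_1,\dots,I_N$ be independent bits, independent of $(X_i)$, each equal to 1 with probability $1/4$. Set

$$\gamma=N,\qquad H=8,\qquad c_i=4I_i\cdot\mathbf 1\Big\{4\sum_{k}I_k\le(1+\varepsilon)N\Big\}.\tag{4}$$

If $\varepsilon N\ge4$, a plan that uses all the workers has $N\le C\le(1+\varepsilon)N$. Call a play *simple* if each worker $i$ independently draws his action from a distribution on his menu that depends only on $I_i$.

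**Lemma 2.** *Let $\varepsilon\in(0,1/10)$ and $32e^{-\varepsilon^2N/8}\le\varepsilon$. Suppose that every plan satisfies (2), and that the market is completed by (4). Then every mechanism has a simple play with total regret at most $\varepsilon N$ and expected platform cost at least $4(1-4\varepsilon)N$.*

Appendix V contains the proof. In this play, a worker whose time is free in the current round acts as if it were costly. He has almost no regret, because a fixed action that won him more work would also win it in his expensive rounds.

**Theorem 3.**

*(i) In either delivery mode, no mechanism guarantees a ratio below 2.*

*(ii) With batch delivery, no efficient mechanism guarantees a ratio below 4, unless $\mathrm{coNP}\subseteq\mathrm{MA}$, in which case the polynomial hierarchy collapses.*

Appendix VI contains the proof. The constant 4 is thus a product of two factors of 2. One pays for the workers' private information. The other is the cost of coordinating batch sizes, and streaming removes it.

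**Remark 2.** Theorem 3 uses fluctuating costs and no-regret behavior. It does not determine the best ratio when costs are constant or when workers play a Bayes–Nash equilibrium. Theorem 2 holds in those cases too.

## V. Illustration: Independent Shifted-Exponential Workers

We show what delay sharing does in the limit model of [1], where the runtime $T$ is treated as deterministic and loads are real. We take $Z=1$. This calculation is not used in any proof.

Let $F_i(x)=1-e^{-\mu_i(x-a_i)}$ for $x\ge a_i$ be the distribution function of $X_i$. The ratio $F_i(x)/x$ is maximized at the point $\lambda_i$ of [1], [4], where it equals $\phi_i=\mu_i/(1+\mu_i\lambda_i)$.

Each result earns $p=\gamma T/r$, so a worker with load $\ell$ expects the payoff $p\,\ell F_i(T/\ell)-c_iT$. His best load is $T/\lambda_i$, which yields $(p\phi_i-c_i)T$. He therefore joins if $c_i/\phi_i<p$ and stays out if $c_i/\phi_i>p$. Without instruction, workers adopt the loads of [4] and sort themselves by the cost-performance ratio of [1].

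The runtime is consistent when the set $\mathcal J$ of participants satisfies $T\sum_{i\in\mathcal J}\phi_i=r$. Then, for every nonempty set $\mathcal S$,

$$\sum_{i\in\mathcal S}(p\phi_i-c_i)\le\sum_{i\in\mathcal J}p\phi_i=\gamma,\qquad\text{so}\qquad \gamma T\le\Big(\gamma+\sum_{i\in\mathcal S}c_i\Big)\frac r{\sum_{i\in\mathcal S}\phi_i}.$$

The right-hand side is the complete-information objective of [1]. At such an outcome, the platform's cost $2\gamma T$ is within a factor 2 of that optimum, even with batch delivery.

## VI. Conclusion

A platform with many small workers and a fallback does not need to model its stragglers. By sharing out its own delay cost, it comes within a factor $4+o(1)$ of every fixed small-load plan, or $2+o(1)$ with streaming. Against no-regret workers with fluctuating costs, no one-round mechanism improves the second constant. No efficient one improves the first, unless the polynomial hierarchy collapses. The best ratio for constant costs remains open, as does the best rate of convergence in $\delta$.

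## Appendix I: Proof of Theorem 1

We use the hardness of regular Label Cover [24], [25], [19]. For every $\nu>0$ there are constants $M$ and $d$ for which the following problem is NP-hard. The input is a simple biregular bipartite graph on $\mathcal U\cup\mathcal V$, in which each $v\in\mathcal V$ has degree $d$, with a map $\pi_{uv}:[M]\to[M]$ on each edge. Labelings $j:\mathcal U\to[M]$ and $b:\mathcal V\to[M]$ *satisfy* the edge $uv$ if $\pi_{uv}(j(u))=b(v)$. One must decide whether some labelings satisfy all edges, or all labelings satisfy at most a $\nu$ fraction.

**Construction.** Let $J=\lceil1/\varepsilon\rceil$. Choose, in this order, an integer $B>J$, then $\nu$ (which fixes $M$ and $d$), then a multiple $n$ of $B^M$, so that $B^M/n\le\zeta$ and

$$8J\Big(\frac1{B-1}+\sqrt\nu+B^M\sqrt{2/n}\Big)\le\frac{\varepsilon^2}8.\tag{5}$$

Create a group of $n$ workers for each $u\in\mathcal U$, so that $N=n|\mathcal U|$. Set $r=dn\lceil N/\zeta\rceil$, and define the reference loads $q_j=rB^j/(dn)$ for $j\in[M]$. The runtimes are drawn as follows.

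1. Choose $v\in\mathcal V$ uniformly.
2. Choose $f(1),\dots,f(M)$ independently and uniformly from $\{1/J,2/J,\dots,1\}$.
3. Independently for each neighbor $u$ of $v$, choose uniformly random disjoint classes $1,\dots,M$ inside group $u$, where class $j$ has $nB^{-j}$ workers.
4. A worker in class $j$ of group $u$ has $X_i=f(\pi_{uv}(j))/q_j$. All other workers have $X_i=\infty$.

The support has size $O(|\mathcal V|)$. By biregularity, all workers have the same marginal distribution.

**Case (a).** Suppose that labelings $j,b$ satisfy all edges. Give each worker in group $u$ the load $q_{j(u)}\le\zeta r$. Consider the $d$ groups adjacent to $v$.

- The classes $j(u)$ all finish at time $f(b(v))$, and supply exactly $r$ results in total.
- The higher classes supply fewer than $r/(B-1)\le r$ results in total.
- The lower classes finish no earlier than $B/J>1$.

Hence $T^*=f(b(v))$, whose mean is $(1+1/J)/2$.

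**Case (b).** Suppose that all labelings satisfy at most a $\nu$ fraction of the edges. Fix a plan with $\beta N$ workers. Call the $dn$ workers in groups adjacent to $v$ *near* $v$, and let $\beta_v$ be the fraction of them in the plan. By biregularity, $\mathbb E[\beta_v]=\beta$. Put

$$t_v=(1-\varepsilon)\min\{8,1/\beta_v\},$$

and let $D$ be the number of results ready by time $t_v$, divided by $r$. We show that $D<1$ with high probability.

Write $s_{ij}=\ell_i/q_j$, and let $u(i)$ be the group of worker $i$. Then

$$\mathbb E[D\mid v,f]=\frac1{dn}\sum_{i\in\mathcal S\text{ near }v}\ \sum_{j=1}^Ms_{ij}\,\mathbf 1\{s_{ij}f(\pi_{u(i)v}(j))\le t_v\}.\tag{6}$$

Terms with $s_{ij}>8J$ vanish. Call $i\in\mathcal S$ *live* if $s_{iM}\le8J$, and in that case let $j_i$ be the least $j$ with $s_{ij}\le8J$. Let $G$ be the part of (6) formed by the terms with $i$ live and $j=j_i$. Since $s_{ij}$ decreases geometrically in $j$, the other terms add up to at most $8J/(B-1)$. Since $\Pr(f(b)\le y)\le y$, we have

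$$\mathbb E[G\mid v]\le t_v\beta_v\le1-\varepsilon.$$

Let $w_{v,b}$ be the fraction of workers near $v$ that are live and have $\pi_{u(i)v}(j_i)=b$. Given $v$, the variable $G$ is a sum over $b$ of independent terms with values in $[0,8Jw_{v,b}]$. As $\sum_bw_{v,b}\le1$, we get

$$\operatorname{Var}(G\mid v)\le(8J)^2\max_bw_{v,b}.$$

Label each $u$ by $j_i$ for a uniformly random worker $i$ of its group, and arbitrarily if that worker is not live. Label each $v$ by a maximizer of $w_{v,b}$. The expected fraction of satisfied edges is at least $\mathbb E[\max_bw_{v,b}]$, so this quantity is at most $\nu$. Therefore

$$\mathbb E\big|G-\mathbb E[G\mid v]\big|\le8J\sqrt\nu.$$

Next condition on $v$ and $f$. Each worker contributes at most $y=8JB^M/(dn)$ to $D$, and different groups are independent. For two workers in one group, any pair of class assignments has probability at most $n/(n-1)$ times the product of its marginals. Their contributions therefore have covariance at most $y^2/(n-1)$. It follows that

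$$\operatorname{Var}(D\mid v,f)\le2dny^2\le2(8JB^M)^2/n.$$

Adding the three errors and using (5) gives $\mathbb E[(D-1+\varepsilon)^+]\le\varepsilon^2/8$. By Markov's inequality, $\Pr(T^*\le t_v)=\Pr(D\ge1)\le\varepsilon/8$. Hence

$$\mathbb E[\min\{8,T^*\}]\ge\mathbb E[t_v]-\varepsilon.$$

Finally, let $\beta'=\max\{\beta,1/4\}$. For $x\ge0$, the line $2/\beta'-x/\beta'^2$ lies below both $1/x$ and $8$. So $\mathbb E[\min\{8,1/\beta_v\}]\ge1/\beta'=\min\{4,1/\beta\}$. This is at least 1, and (2) follows. ∎

## Appendix II: Proof of Lemma 1

Let $D(t)$ be the number of results that the workers would deliver by time $t$ in the given play if the round never closed, divided by $r$. Define

$$\tau(z)=\min\big\{H,\ \inf\{t:D(t)\ge z\}\big\}.$$

Then $T=\tau(Z)$. The function $\tau$ and the state are jointly independent of $Z$.

Let $P_i(t)$ be the number of results that worker $i$ delivers strictly before $t$ after his switch, divided by $r$. Put $P=\sum_{i\in\mathcal S}P_i$. We claim that

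$$P(t)\ge g_s(t/T^*)-N/r.\tag{7}$$

With batch delivery, the workers with $\ell_iX_i\le T^*$ have total planned load at least $r$. With their new loads they finish by time $sT^*$ and supply at least $sr-N$ results. This gives (7).

With streaming delivery, let $k=\min\{t/T^*,s\}$. Then

$$rP_i(t)\ge\min\{t/X_i,\,s\ell_i\}-1\ge k\min\{T^*/X_i,\,\ell_i\}-1.$$

The last minima add up to at least $r$, which again gives (7).

Worker $i$'s old and new loads are both at most $\sigma^2r$. His switch therefore changes $D$ by at most $\sigma^2$ at every time. So the new closing time $T'$ satisfies

$$\tau(Z-\sigma^2)\le T'\le\tau(Z+\sigma^2).$$

Results that arrive strictly before $T'$ are paid in full. Hence, in every realization,

$$u_i'\ge\frac\gamma Z\,\tau(Z-\sigma^2)\,P_i\big(\tau(Z-\sigma^2)\big)-c_i\,\tau(Z+\sigma^2).\tag{8}$$

The event $Y\ge\sigma^2$ has probability $e^{-\sigma}$. Conditioned on it, $Z$ has the law of $Z+\sigma^2$. Thus every nonnegative function $h$ satisfies

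$$\mathbb E[h(Z)]\ge e^{-\sigma}\,\mathbb E[h(Z+\sigma^2)].$$

We apply this conditionally on the state and the actions. Taking $h=\tau$ gives $\mathbb E[\tau(Z+\sigma^2)]\le e^\sigma\mathbb E[T]$. Applying it to the payment term, and using $Z+\sigma^2\le e^\sigma Z$, gives

$$\mathbb E\Big[\frac{\tau(Z-\sigma^2)\,P(\tau(Z-\sigma^2))}Z\Big]\ge e^{-2\sigma}\,\mathbb E\Big[\frac{T\,P(T)}Z\Big].$$

Now sum (8) over $\mathcal S$, and use $\sum_{i\in\mathcal S}c_i\le C$ and (7). This proves (3). ∎

## Appendix III: Proof of Theorem 2

Payments total at most $\gamma T$, so the expected cost is at most $2\gamma\mathbb E[T]$. If $\gamma\mathbb E[T]<W$, we are done. Assume that $\gamma\mathbb E[T]\ge W$.

Both $T$ and $T^*$ are positive and finite almost surely. Let $Q$ be the probability measure with density $T/\mathbb E[T]$, and put

$$R=\frac T{T^*},\qquad m=1+\frac C\gamma,\qquad y_0=\frac\delta{\sigma^2},\qquad \kappa=3\sigma+\frac\rho W+\frac Nr.$$

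Then

$$\mathbb E_Q\Big[\frac mR\Big]=\frac W{\gamma\,\mathbb E[T]}.\tag{9}$$

We bound the left-hand side from below.

**The regret inequality.** Payments and costs are nonnegative, so $\sum_{i\in\mathcal S}\mathbb E[u_i]\le\gamma\mathbb E[T]$. The left-hand side of (3) is therefore at most $\gamma\mathbb E[T]+\rho$. By (1), Lemma 1 applies whenever $0<s\le m/y_0$. Dividing by $\gamma\mathbb E[T]$ gives, for all such $s$,

$$\mathbb E_Q\Big[\frac{g_s(R)}Z\Big]\le e^{3\sigma}\Big(m+\frac\rho W\Big)+\frac Nr\le me^\kappa.\tag{10}$$

**The threshold under $Q$.** The density of $Q$ is at most $k=\gamma H/W\ge1$. Hence

$$\mathbb E_Q[Z-1]\le\sigma\ln k+k\,\mathbb E[(Y-\sigma\ln k)^+]=\sigma\ln k+\sigma=\sigma L.\tag{11}$$

**Batch delivery.** For $y\ge y_0$, take $s=m/y$. Since $1\le1/Z+(Z-1)$, inequalities (10) and (11) give

$$Q(m/R<y)=Q(R>s)\le ye^\kappa+\sigma L.$$

The condition $\eta<1$ implies $y_0<1-\kappa\le e^{-\kappa}$. Therefore

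$$\mathbb E_Q\Big[\frac mR\Big]\ge\int_{y_0}^{e^{-\kappa}}(1-ye^\kappa-\sigma L)\,dy\ge\frac{e^{-\kappa}}2-y_0-\sigma L\ge\frac{1-\eta}2.$$

By (9), $\gamma\mathbb E[T]\le2W/(1-\eta)$.

**Streaming delivery.** Take $s=m/y_0$ and $G=\min\{R,s\}$. By the Cauchy–Schwarz inequality, Jensen's inequality and (11),

$$\mathbb E_Q\Big[\frac GZ\Big]\,\mathbb E_Q\Big[\frac1G\Big]\ge\big(\mathbb E_Q[Z^{-1/2}]\big)^2\ge\frac1{\mathbb E_Q[Z]}\ge1-\sigma L.$$

Since $1/G\le1/R+1/s$, inequality (10) gives

$$\mathbb E_Q\Big[\frac mR\Big]\ge(1-\sigma L)e^{-\kappa}-y_0\ge1-\eta.$$

By (9), $\gamma\mathbb E[T]\le W/(1-\eta)$. ∎

## Appendix IV: Proof of Corollary 1

Set $\gamma=1$ and all costs to zero. Then $W=\mathbb E[T^*]$, $\delta\le\zeta$ and $L\le1+\ln K$. Simulate $k$ rounds of delay sharing on independent samples, with every worker running Exp3 on his menu. Output the loads of a uniformly random round.

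Payoffs lie in $[0,H]$, and menus have at most $r+1$ actions. By [23], each worker's regret in the resulting play is $O(H\sqrt{r\log r/k})$. Since $H\le KW$, a polynomial $k$ gives $\rho\le\zeta W$.

The loads of a round are independent of its sample, and the round lasts at least $\min\{H,\widehat T\}$. Theorem 2 therefore gives $\mathbb E[\min\{H,\widehat T\}]\le2W/(1-\eta)$. Choosing first $\sigma$ and then $\zeta$ small enough makes this at most $(2+\varepsilon)W$.

Conversely, suppose that an algorithm achieves a factor $\alpha<2$ for some $K\ge16$ and $\zeta>0$. Choose $\varepsilon<1/10$ with $\alpha(1+\varepsilon)/2\le1-4\varepsilon$. Run the algorithm on the instances of Theorem 1 with $H=8$. The value $\mathbb E[\min\{8,\widehat T\}]$ of a given output can be computed exactly. In case (a), Markov's inequality shows that it is at most $1-3\varepsilon$ with probability at least $\varepsilon$. In case (b), it is always at least $1-2\varepsilon$. Repetition distinguishes the cases, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

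## Appendix V: Proof of Lemma 2

**A fictitious game.** Let $\theta_1,\dots,\theta_N$ be independent of one another and of $(X_i)$. Each has density $1/z^2$ on $[1,4)$ and an atom of mass $1/4$ at $4$. Consider the mechanism as a Bayesian game in which worker $i$ observes only $\theta_i$, chooses from his menu, and has cost $\theta_i$ per unit of time. A game with finite action sets, independent types and bounded payoffs has a Bayes–Nash equilibrium [26]. Fix one.

Put $I_i=\mathbf 1\{\theta_i=4\}$, and define the true costs by (4). The true state and the equilibrium actions together form a simple play. The platform's cost is the same in this play as in the fictitious game.

**Payments.** Fix a worker $i$, and let the others follow the equilibrium. Let $p(a)$ be his expected payment from action $a$, and let $x(a)$ be the expected time for which he is occupied. Define

$$U(z)=\max_a\,[p(a)-z\,x(a)].$$

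Since he can stay out, $U\ge0$. Let $\bar x(z)$ be his expected occupied time in equilibrium when $\theta_i=z$. The function $U$ is piecewise linear, and $U'=-\bar x$ almost everywhere. Hence $U(z)=U(4)+\int_z^4\bar x$. His expected payment is

$$\begin{aligned}\mathbb E[U(\theta_i)+\theta_i\bar x(\theta_i)]&=U(4)+\int_1^4\Big(1-\frac1z\Big)\bar x(z)\,dz+\int_1^4\frac{\bar x(z)}z\,dz+\bar x(4)\\&=U(4)+\int_1^4\bar x(z)\,dz+\bar x(4)\\&=U(1)+\bar x(4).\end{aligned}\tag{12}$$

**Regret.** First suppose that his true cost is $4I_i$. His expected computation cost is then $\bar x(4)$. By (12), his expected payoff is $U(1)$. The variable $4I_i$ has mean 1 and is independent of the runtimes and the others' actions. A fixed action $a$ therefore earns $p(a)-x(a)\le U(1)$, and he has no regret.

The cost in (4) is at most $4I_i$. By Hoeffding's inequality, it differs from $4I_i$ with probability at most $e^{-\varepsilon^2N/8}$. This change does not lower his payoff. Since $T\le8$, it raises the payoff of a fixed action by at most $32e^{-\varepsilon^2N/8}\le\varepsilon$. The total regret is thus at most $\varepsilon N$.

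**The platform's cost.** Let $\psi_i=\theta_i^2$ if $\theta_i<4$, and let $\psi_i=4$ otherwise. Then

$$\mathbb E[\psi_i\bar x(\theta_i)]=\int_1^4\bar x(z)\,dz+\bar x(4).$$

By (12), this is at most worker $i$'s expected payment. If $\mathcal J$ is the set of participants, the platform's expected cost is therefore at least

$$\mathbb E\Big[T\Big(N+\sum_{i\in\mathcal J}\psi_i\Big)\Big].\tag{13}$$

The variables $(4-\psi_i)^+$ lie in $[0,3]$ and have mean $\int_1^2(4/z^2-1)\,dz=1$. By Hoeffding's inequality, their sum is at most $(1+\varepsilon)N$ with probability at least $1-e^{-2\varepsilon^2N/9}\ge1-\varepsilon$. On that event,

$$(1+\varepsilon)\Big(N+\sum_{i\in\mathcal J}\psi_i\Big)\ge\sum_{i\in\mathcal J}(4-\psi_i)+\sum_{i\in\mathcal J}\psi_i=4|\mathcal J|.$$

Writing $|\mathcal J|=\beta N$, we obtain on the same event

$$N+\sum_{i\in\mathcal J}\psi_i\ge\frac{N\max\{1,4\beta\}}{1+\varepsilon}.$$

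Now condition on all the $\theta_i$, on the participants and on their loads. These are independent of $(X_i)$. The round cannot close before the earlier of time 8 and the time at which $r$ results are ready. By (2), the conditional mean of $T$ is at least $(1-2\varepsilon)\min\{4,1/\beta\}$.

Since $\min\{4,1/\beta\}\cdot\max\{1,4\beta\}=4$, the quantity (13) is at least

$$\frac{4N(1-2\varepsilon)(1-\varepsilon)}{1+\varepsilon}\ge4(1-4\varepsilon)N.\qquad∎$$

## Appendix VI: Proof of Theorem 3

Suppose that a mechanism guarantees ratio $\alpha$, with $\zeta$ as in Definition 3.

**Part (i).** Let $\alpha<2$. Choose $\varepsilon<\min\{\zeta,1/10\}$ with $\alpha(2+\varepsilon)<4(1-4\varepsilon)$. Take $N$ large, and let $r\ge N/\zeta$ be a multiple of $N$. Set $X_i=N/r$ for all $i$, and complete the market by (4).

In either mode, $\beta N$ workers have at most $\beta rt$ results ready by time $t$. So (2) holds. The plan that gives every worker the load $r/N$ has $T^*=1$. It satisfies $\delta\le3/N\le\zeta$ and $2N\le W\le(2+\varepsilon)N$, and hence $\gamma H\le8W$.

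The play of Lemma 2 has total regret at most $\zeta W$. Its cost is at least $4(1-4\varepsilon)N>\alpha W$. This contradicts the guarantee.

**Part (ii).** Let $\alpha<4$, and suppose that the mechanism is efficient. Choose $\varepsilon<\min\{\zeta/3,1/10\}$ with

$$\alpha(1+2\varepsilon)<4(1-6\varepsilon).$$

Apply Theorem 1 with this $\varepsilon$ and a parameter $\zeta'\le\zeta/3$. Take $\zeta'$ so small that every $N\ge1/\zeta'$ satisfies $\varepsilon N\ge4$ and the hypothesis of Lemma 2. Complete each instance by (4). We give a Merlin–Arthur protocol that accepts in case (b) and rejects in case (a).

Merlin sends a simple play. It consists of two distributions on each worker's menu, written with polynomially many bits.

Arthur simulates rounds to estimate the platform's cost, each worker's payoff, and the payoff of each fixed action. There are polynomially many such quantities, and each is polynomially bounded. With polynomially many samples, Arthur can therefore do the following with high probability:

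- accept if the total regret is at most $2\varepsilon N$ and the cost is at least $4(1-5\varepsilon)N$;
- reject if the total regret exceeds $3\varepsilon N$ or the cost is below $4(1-6\varepsilon)N$.

In case (b), Merlin sends a sufficiently accurate rounding of the play in Lemma 2, and Arthur accepts.

In case (a), the plan of Theorem 1 has $\delta\le3\zeta'\le\zeta$ and

$$N\le W\le\frac{(2+\varepsilon)(1+\varepsilon)}2N\le(1+2\varepsilon)N.$$

In particular, $\gamma H\le8W$. Every play with total regret at most $3\varepsilon N\le\zeta W$ thus costs at most $\alpha W<4(1-6\varepsilon)N$. Arthur rejects whatever Merlin sends.

Case (b) corresponds to the negative instances of an NP-hard problem, so $\mathrm{coNP}\subseteq\mathrm{MA}$. Since $\mathrm{MA}\subseteq\mathrm{AM}$, and $\mathrm{coNP}\subseteq\mathrm{AM}$ collapses the polynomial hierarchy [27], the proof is complete. ∎
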